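\documentclass[11pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Limits of moment-filter inference]{Limits of moment-filter inference of stochastic logistic dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Capit\'an, Meg\'ias and Sard\'on estimate microbial dynamics from noisy time series by maximising the likelihood of a Gaussian moment filter, and leave open whether the estimator is consistent. We show that it is not, already for one stationary logistic taxon sampled at equal intervals. With a fixed number (at least three) of Euler sub-steps per interval, and a compact parameter box that allows zero noise, the estimated measurement noise tends to zero however large the true noise is. With the moment equations integrated exactly, the error can be arbitrarily large. We construct a family of models, with Gamma shape $\alpha$ and a sampling interval comparable to the correlation time, and determine the behaviour of the global optimum as the record grows and then $\alpha\to0$. The growth rate is overestimated by a factor of order $\alpha^{-2}$, and the carrying capacity by a factor exponential in $\alpha^{-2}$. On error-free data from this family, the likelihood-ratio test reports measurement noise with probability tending to one. For some members the reported noise variance exceeds $99\%$ of the variance of the data. For others the ordinary regression recovers the growth rate to $1\%$ while the filter misses it by any prescribed factor.
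\end{abstract}

\maketitle

\section{Introduction}

The abundance of a microbial taxon varies from one sample to the next because the population fluctuates and because the measurement is imperfect. The stochastic logistic equation, whose stationary law is a Gamma distribution, is a standard model of the first source of variation \cite{Grilli}. To separate it from the second, one treats the true abundance as hidden and fits a state-space model. The likelihood of that model has no closed form, so in practice it is approximated.

Capit\'an, Meg\'ias and Sard\'on \cite{CMS} approximate it with a filter that carries only the mean and covariance of the log-abundances. They compute the exact gradient of the resulting cost by a backward sweep, and their simulations show that its minimiser corrects much of the bias of the usual regression. They then fit one logistic model to each of twelve gut time series, test each for measurement noise, and report relaxation times. Their discussion describes the estimate as converging to the truth for quantities of this kind, but also lists its consistency as an open problem \cite[Section~7]{CMS}. We settle that problem in the negative and show how large the error can be.

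The filter makes two approximations. It closes the moment equations by assuming a Gaussian law, and it integrates the closed equations by Euler steps. The Gaussian closure goes back to Whittle \cite{Whittle}, and its artefacts for logistic birth--death processes are discussed in \cite{Nasell}. Those works concern the forward problem. For the inverse problem, the closest theory is that of Jimenez \cite{Jimenez}, whose approximate filters converge to the exact conditional moments as their step tends to zero. A closed system of moment equations lacks this property. Under suitable hypotheses a misspecified likelihood selects a pseudo-true parameter \cite{White,DoucMoulines}, but the general theory does not say how far that parameter lies from the truth. Explicit biases are known for other procedures, such as the extended Kalman filter with parameters appended to the state \cite{Ljung} and Euler likelihoods for hypoelliptic diffusions \cite{PSW}. The difficulties recently documented for linear ecological state-space models \cite{GB} have a different cause, namely weak identifiability in finite records.

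\subsection*{Main results}
All results concern one stationary taxon, equally spaced samples and global minimisers of the cost.

\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \emph{A fixed sub-step loses the measurement noise} (Theorem~\ref{thm:euler}). With three or more sub-steps per interval and noisy data, the cost per sample diverges at every parameter with positive measurement noise, including the true one. It stays bounded at zero noise. On a compact box that allows zero noise, the estimated noise therefore tends to zero.

\item \emph{Exact integration does not restore consistency} (Proposition~\ref{prop:sparse}). For every true parameter, the exactly integrated filter gives an inconsistent estimator once the sampling interval is long enough.

\item \emph{The error of the closure is unbounded} (Theorem~\ref{thm:main}). This is our main result. For an explicit family with small Gamma shape $\alpha$, we locate the minimisers over the whole parameter space. On long records the ratio of the estimated to the true growth rate lies between two positive multiples of $\alpha^{-2}$. Consecutive true abundances can have log-correlation as close to one as we wish.

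\item \emph{The filter finds noise in error-free data} (Corollary~\ref{cor:examples}). In this family, with no measurement error and $\alpha$ small, the likelihood-ratio statistic for measurement noise grows at least linearly with the length of the record. The family contains examples in which the estimated noise variance is nearly the whole variance of the data, and others in which the regression estimates the growth rate almost without bias.
\end{enumerate}

Several ingredients are borrowed. That rare excursions make an Euler scheme explode is the idea of \cite{HJK}; see \cite{DLOD} for the divergence of other explicit filters. We also use the invariant cones of planar competitive systems \cite{Hirsch}, the passage from exponential Brownian functionals to running maxima \cite{MY}, and the Krylov--Bogolyubov device of averaging over time shifts. The new parts are the description of the closed moment equations at large variance and the lower bounds on the cost. These bounds are uniform in the parameters and require no stability assumption on the filter.

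Section~\ref{sec:model} defines the estimator. Sections~\ref{sec:euler} and~\ref{sec:flow} treat the Euler steps and the closure in turn, and Section~\ref{sec:main} constructs the example. Sections~\ref{sec:discussion} and~\ref{sec:conclusions} describe the scope of the results. One computation is deferred to the appendix.

\section{The model and the filter}
\label{sec:model}

\subsection*{The stochastic logistic equation.}
The log-abundance $\zeta$ is the stationary solution of
\begin{equation}\label{eq:model}
 \mathrm d\zeta=(a-be^{\zeta})\,\mathrm dt+\sqrt s\,\mathrm dW,\qquad a,b,s>0 .
\end{equation}
The growth rate is $r=a+s/2$, the relaxation time of \cite{CMS} is $1/r$, and the carrying capacity is $K=r/b$. The abundance $e^\zeta$ has the Gamma law with shape $2a/s$ and rate $2b/s$ \cite[Theorem~3.2]{CMS}. Except in Proposition~\ref{prop:sparse}, the sampling interval is our unit of time. The data are
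\[
 Y_k=\zeta(k)+\eta e_k,\qquad k=0,\dots,n,
\]
where the $e_k$ are standard normal, independent of each other and of $\zeta$. The diffusion is reversible and ergodic, hence mixing, so $(Y_k)$ is ergodic. We extend it to $k\in\mathbb Z$ when convenient.

The parameter $u=(a,b,s,\eta)$ ranges over $\U=(0,\infty)^3\times[0,\infty)$. From now on a subscript $0$ marks the true parameter, $\alpha=2a_0/s_0$ is the true shape, and unmarked letters are trial values. We write $R=\eta^2$, and $x_+$, $x_-$ for the positive and negative parts of $x$.

\subsection*{The filter.}
Just before sample $k$ the filter holds a mean $m_k$ and a variance $P_k$. With $v_k=Y_k-m_k$, $\Sigma_k=P_k+R$ and $\K_k=P_k/\Sigma_k$, the update and its cost are
\begin{equation}\label{eq:update}
 M_k=m_k+\K_kv_k,\qquad Q_k=\frac{P_kR}{P_k+R},\qquad
 \ell_k=\tfrac12\log(2\pi\Sigma_k)+\frac{v_k^2}{2\Sigma_k}.
\end{equation}
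Thus $M_k$ lies between $m_k$ and $Y_k$, and $Q_k\le R$. Between samples the filter follows the closed moment equations
\begin{equation}\label{eq:flow}
 \dot m=a-y,\qquad \dot P=s-2yP,\qquad y=be^{m+P/2}.
\end{equation}
In \cite{CMS} they are discretised by $N$ sub-steps of length $\Delta=1/N$,
\begin{equation}\label{eq:euler}
 m^+=m+a\Delta-y\Delta,\qquad P^+=(1-y\Delta)^2P+s\Delta .
\end{equation}

\begin{definition}[Filters and latent estimators]
Let $m_0=Y_0$ and let $P_0$ be the sample variance of the record. The \emph{Euler filter} passes from $(M_k,Q_k)$ to $(m_{k+1},P_{k+1})$ by $N$ steps \eqref{eq:euler}. The \emph{exactly integrated filter} does so by solving \eqref{eq:flow}. In both cases the cost is $J_n(u)=\sum_{k=0}^n\ell_k$. A \emph{latent estimator over} $\Theta\subset\U$ is a sequence $\widehat u_n\in\Theta$ such that, for each fixed $u\in\Theta$, almost surely $J_n(\widehat u_n)\le J_n(u)+o(n)$.
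\end{definition}

The Euler filter is Definition~5.2 of \cite{CMS} for one taxon. Every sequence of exact or approximate global minimisers is a latent estimator.

\section{A fixed sub-step loses the measurement noise}
\label{sec:euler}

When $y\Delta>2$, the step \eqref{eq:euler} amplifies the variance instead of damping it. The variance then enters the next step through an exponential. Such events may be very rare, but they are so expensive that they decide the long-run cost.

\begin{theorem}[Collapse of the estimated noise]\label{thm:euler}
Let $\eta_0>0$ and use the Euler filter with a fixed $N\ge3$.
\begin{enumerate}[label=(\roman*)]
\item For every compact $\mathcal C\subset(0,\infty)^4$, almost surely $n^{-1}\inf_{\mathcal C}J_n\to\infty$.
\item For every $u\in\U$ with $\eta=0$, almost surely $\limsup n^{-1}J_n(u)<\infty$.
\end{enumerate}
Hence every latent estimator over $\mathcal B\times[0,\eta_{\max}]$, with $\mathcal B\subset(0,\infty)^3$ compact, satisfies $\widehat\eta_n\to0$ almost surely. A latent estimator over $\U$ eventually leaves every compact subset of $(0,\infty)^4$.
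\end{theorem}

\begin{proof}
For (i), all constants are uniform on $\mathcal C$. We have $P_k\ge s\Delta$ for $k\ge1$, and $P_0\to\Var Y_0>0$. So there is $c\in(0,1)$ such that, for large $n$, $\K_k\ge c$ and $Q_k\ge c$ for all $k$. Also $\ell_k\ge\frac12\log(2\pi R)$ is bounded below.

Call a state \emph{explosive} if $P\ge P_*$ and $m\ge-P/4$, where $P_*$ is a large constant. In such a state $U=y\Delta$ satisfies $U\ge b\Delta e^{P/4}\ge P\ge8$. Therefore
\[
 P^+\ge U^2\ge e^{P/4}\ge P,\qquad m^+\ge-2U\ge-P^+/4,
\]
and the next state is explosive too. Now suppose that $M_k\ge M_*$, another large constant. The first sub-step has $U\ge b\Delta e^{M_k}$, so it gives $P^+\ge cU^2/4\ge\max(P_*,4U,4e^{M_k})$ and $m^+\ge-U$. This state is explosive. At least two more sub-steps follow, and hence
\begin{equation}\label{eq:tower}
 \ell_{k+1}\ge\tfrac12\log P_{k+1}\ge\tfrac18\exp(e^{M_k})\qquad\text{if }M_k\ge M_* .
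\end{equation}

It remains to bound $M_k$ below by a quantity that does not involve $u$. If $M_k\ge M_*$, the next predicted state is explosive, so $(1-\K_{k+1})m_{k+1}\ge-R/4$. If $M_k<M_*$, then $m\le M_*+a$ at every sub-step. By induction over the $N$ sub-steps, $P$ and $y$ are then bounded, so $m_{k+1}\ge M_k-C$. In both cases
\[
 M_{k+1}\ge-(1-c)(M_k)_--C+c(Y_{k+1})_+-(Y_{k+1})_- .
\]
Since $M_0=Y_0$, induction gives
\[
 M_k\ge G_k:=c(Y_k)_+-\sum_{i\ge0}(1-c)^i\bigl(C+(Y_{k-i})_-\bigr).
\]
The sequence $(G_k)$ is stationary and ergodic. Conditionally on $\zeta$ and the earlier errors, $G_k$ equals $c\eta_0e_k$ plus a finite constant for all large $e_k$. Hence $\E[\exp(e^{G_k})\mathbf 1_{G_k\ge M_*}]=\infty$. The ergodic theorem and \eqref{eq:tower} prove (i).

For (ii), every update gives $(M_k,Q_k)=(Y_k,0)$. The first sub-step gives $P^+=s\Delta$ and $m^+=Y_k+a\Delta-b\Delta e^{Y_k}$, which is bounded above whatever $Y_k$ is. In the remaining sub-steps $P$ and $y$ are therefore bounded. It follows that $\ell_{k+1}\le C(1+Y_{k+1}^2+Y_k^2+e^{2Y_k})$, which has finite mean. The last two assertions follow by comparing (i) with (ii).
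\end{proof}

The obvious remedy is to shrink the sub-step as the record grows. From now on we remove it altogether.

\section{The exactly integrated filter}
\label{sec:flow}

\subsection{The closed moment equations}

Let $(m(t),P(t))$ solve \eqref{eq:flow} from $(M,Q)$, with $Q\ge0$. The solution is global, because $m\le M+at$ and $0\le P\le Q+st$. The only equilibrium is
\begin{equation}\label{eq:equilibrium}
 P_\infty=\frac{s}{2a},\qquad m_\infty=\log\frac ab-\frac{P_\infty}2 .
\end{equation}
Direct differentiation gives two identities,
\begin{equation}\label{eq:identities}
 \dot y=y\bigl(r-y(1+P)\bigr),\qquad
 \frac{\mathrm d}{\mathrm dt}\bigl(m-\tfrac12\log P\bigr)=a-\frac s{2P}.
\end{equation}
A variation $(x,w)=(\delta m,\delta P/2)$ satisfies
\begin{equation}\label{eq:variation}
 \dot x=-yx-yw,\qquad \dot w=-yPx-y(2+P)w .
\end{equation}
The off-diagonal coefficients are non-positive, so the cones $\{x\ge0\ge w\}$ and $\{x\le0\le w\}$ are forward invariant. In particular, raising $M$ or lowering $Q$ raises $m(t)$ and lowers $P(t)$. The velocity $(\dot m,\dot P/2)$ also solves \eqref{eq:variation}, so it cannot leave either cone. Finally, both rows are diagonally dominant, so the flow does not expand the distance $\max(|\delta m|,|\delta P|/2)$.

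We describe one prediction by means of
\[
 F(M)=\text{the value of $m(1)$ when $Q=0$},\qquad D=\log\frac{r+1}b .
\]
For large $r$, the number $D$ is close to $\log K$.

\begin{lemma}[Bounds valid for all parameters]\label{lem:bounds}
The function $F$ is non-decreasing and $1$-Lipschitz, and
\begin{gather}
 |m(1)-F(M)|\le\tfrac12+\tfrac12(\log Q)_+,\label{eq:forget}\\
 \frac{s}{8(1+r)}\le P(1)\le\min\Bigl\{Q+s,\ \ 2\bigl(D-m(1)\bigr),\ \ Q+\frac sa\bigl(1+2|m(1)-M|\bigr)\Bigr\}.\label{eq:Pbounds}
\end{gather}
\end{lemma}

\begin{proof}
The properties of $F$ follow from the preceding paragraph, which also shows that raising $Q$ from $0$ to at most $1$ changes $m(1)$ by at most $\frac12$. For $Q>1$, let $(\bar m,\bar P)$ start from $(M,1)$. Then $\bar m\ge m$ and $\bar P\le P$. By \eqref{eq:identities}, $\bar m-m+\frac12\log(P/\bar P)$ is non-increasing, so $\bar m-m\le\frac12\log Q$. This proves \eqref{eq:forget}.

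Since $\dot y\le y(r-y)$, we have $y(t)\le r/(1-e^{-rt})\le r+1/t$. At $t=1$ this is the second upper bound in \eqref{eq:Pbounds}. It also gives
\[
 P(1)\ge s\int_0^1e^{-2\int_t^1y}\,\mathrm dt\ge\frac s4\int_{1/2}^1e^{-2r(1-t)}\,\mathrm dt\ge\frac s{8(1+r)} .
\]
The first upper bound is immediate. For the third we may assume $P(1)>\max(Q,s/a)$. Let $t_1=\sup\{t\le1:\dot P(t)>0\}$. Then $P(t_1)\ge P(1)$ and $\dot P(t_1)\ge0$, so $y(t_1)<a/2$. There are thus times arbitrarily close to $t_1$ at which $\dot m>0$ and $\dot P>0$. By invariance of the cones, both inequalities hold throughout $[0,t_1)$, and $\dot m\ge0$ on $[t_1,1]$. Hence $y<a/2$ on $[0,t_1]$ and $m(1)-M\ge at_1/2$. Now use $P(1)\le Q+st_1$.
\end{proof}

When $D$ is large, the nonlinear flow acts on the mean as an affine map. The next lemma, proved in Appendix~\ref{app}, makes this precise with no restriction on $a$, $s$ or $Q$.

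\begin{lemma}[Large carrying capacity]\label{lem:large}
There is an absolute constant $D_*$ such that $P(1)\ge\frac12\min(s,D)$ whenever $D\ge D_*$ and $m(1)\le D/2$. Moreover, the following hold along any sequence of parameters and initial states with $D\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $m(1)=o(D)$, then $P(1)=(1+o(1))\min(Q+s,2D)$.
\item If $M=o(D)$ and $F(M)=o(D)$, then $F'(M)=e^{-a/D}+o(1)$. If also $a/D$ is bounded away from zero, then $s=(4+o(1))aD$.
\end{enumerate}
\end{lemma}

\subsection{Sparse sampling}

At the true parameter the equilibrium variance \eqref{eq:equilibrium} is $1/\alpha$. The actual variance of $\zeta$ is the trigamma value $\psi'(\alpha)=\sum_{i\ge0}(\alpha+i)^{-2}$, which is always larger. This discrepancy is enough to prevent consistency.

\begin{proposition}[Every parameter is missed at long intervals]\label{prop:sparse}
For every $u_0\in\U$ there are a neighbourhood $\mathcal N$ of $u_0$ and $h_0<\infty$ with the following property. If the sampling interval is $h\ge h_0$ and the filter is exactly integrated, then almost surely every latent estimator over $\U$ lies outside $\mathcal N$ for all large $n$.
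\end{proposition}

\begin{proof}
The expected cost of predicting from equilibrium is
\[
 j(u)=\tfrac12\log\bigl(2\pi(P_\infty+R)\bigr)+\frac{\E(Y_0-m_\infty)^2}{2(P_\infty+R)} .
\]
It is minimal exactly when $m_\infty=\E Y_0$ and $P_\infty+R=\psi'(\alpha)+\eta_0^2$. Some $u_1\in\U$ satisfies these equations, and $u_0$ does not. Choose a compact neighbourhood $\mathcal N$ of $u_0$ with $\min_{\mathcal N}j>j(u_1)$, and put $\mathcal C=\mathcal N\cup\{u_1\}$.

Every trajectory of \eqref{eq:flow} is bounded, by non-expansion, and has eventually monotone coordinates, by invariance of the cones. It therefore converges to the equilibrium. Let $\epsilon_h(z)$ be the largest distance to equilibrium at time $h$, over $u\in\mathcal C$, $|M|\le z$ and $Q\le R$. Then $\epsilon_h(z)\le C(1+z)$, and $\epsilon_h(z)\to0$ as $h\to\infty$ by Dini's theorem.

For $h\ge1$, the lower bound in \eqref{eq:Pbounds} gives $P_k,\K_k\ge c>0$ on $\mathcal C$ for $k\ge1$. Non-expansion then gives $|m_{k+1}-m_\infty|\le(1-c)|m_k-m_\infty|+|Y_k|+C$. So $|M_k|$, $|m_{k+1}|$ and $P_{k+1}$ are at most
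\[
 A_k=C\sum_{i\ge0}(1-c)^i(1+|Y_{k-i}|),
\]
whose moments are bounded independently of $h$. Replacing $(m_{k+1},P_{k+1})$ by the equilibrium changes $\ell_{k+1}$ by at most $C\epsilon_h(A_k)(A_k+|Y_{k+1}|)^2$. The mean of this bound tends to zero as $h\to\infty$. By the ergodic theorem, $\limsup_n\sup_{\mathcal C}|J_n/n-j|$ is as small as we wish for large $h$, and the claim follows.
\end{proof}

This argument uses nearly independent samples, and it says nothing about the size of the error. The next section removes both limitations.

\section{An example with unbounded error}
\label{sec:main}

\subsection{The family of models}

Fix $T>0$ and $\nu\ge0$. For $\alpha\in(0,1)$ take
\begin{equation}\label{eq:family}
 a_0=\frac T{2\alpha},\qquad s_0=\frac T{\alpha^2},\qquad b_0=\frac{s_0}2,\qquad \eta_0=\frac\nu\alpha .
\end{equation}
The abundance is Gamma with shape $\alpha$ and rate $1$, and
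\[
 K_0=1+\alpha,\qquad r_0=\frac{T(1+\alpha)}{2\alpha^2}.
\]
The log-abundance fluctuates on the scale $1/\alpha$. The number $T$ measures the sampling interval against the correlation time of these fluctuations, and $\nu$ is the limiting ratio of noise to signal.

The rescaled data have a simple limit. With $\beta_t=Tt/2+\sqrt T\,W_t$, the solution of \eqref{eq:model} is
\[
 \alpha\zeta(t)=\beta_t-\alpha\log\Bigl(e^{-\zeta(0)}+b_0\int_0^te^{\beta_{t'}/\alpha}\,\mathrm dt'\Bigr).
\]
For $|z|<1$ we have $\E e^{z\alpha\zeta(0)}=\Gamma(\alpha+\alpha z)/\Gamma(\alpha)\to1/(1+z)$ as $\alpha\to0$. So $-\alpha\zeta(0)$ converges, with all moments, to a standard exponential variable. By Laplace's method, $\alpha\zeta$ converges in finite-dimensional distributions to
\[
 \xi(t)=\beta_t-\max\bigl(-\xi(0),\max_{t'\le t}\beta_{t'}\bigr).
\]
This is a stationary reflected Brownian motion on $(-\infty,0]$, with mean $-1$ and variance $1$. Thus $(\alpha Y_k)$ converges, with all moments, to $Z^*_k=\xi(k)+\nu e_k$.

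For $T=1$ the generator of $\xi$ is $\frac12(f''+f')$, with $f'(0)=0$, on $L^2(e^x\mathrm dx)$. The substitution $f=e^{-x/2}g$ turns it into $\frac12g''-\frac18g$, with $g'(0)=g(0)/2$, on $L^2(\mathrm dx)$. This operator has essential spectrum $(-\infty,-\frac18]$. Its only eigenfunction is $e^{x/2}$, which corresponds to constant $f$. The spectral theorem gives
\begin{equation}\label{eq:spectral}
 c_k:=\Cov\bigl(\xi(0),\xi(k)\bigr)=\int e^{-kT\lambda}\,\varpi(\mathrm d\lambda),
\end{equation}
where $\varpi$ is a probability measure on $[\frac18,\infty)$ that has no atoms and does not depend on $T$. Its mean is $\frac12$, the Dirichlet form of $f(x)=x$.

\subsection{The limit of the estimator}

We shall see that, on this scale, the filter can only produce predictors of the form $\text{const}+g\sum_{i\ge1}\theta^{i-1}Z^*_{-i}$, with $0\le\theta<1$. With the best constant, their mean squared error in predicting $Z_0^*$ is
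\begin{equation}\label{eq:V}
 V(\theta,g)=V_0-2gH(\theta)+g^2\,\frac{V_0+2\theta H(\theta)}{1-\theta^2},\qquad
 V_0=1+\nu^2,\quad H(\theta)=\sum_{i\ge1}\theta^{i-1}c_i .
\end{equation}

\begin{lemma}[The best predictor]\label{lem:V}
The function $V$ attains its minimum $V_*\in(0,V_0)$ over $[0,1)\times\mathbb R$ on a compact set. Every minimiser has $\theta>0$, $g>0$ and $\theta+g<1$. If $\nu=0$ and $T\to\infty$, then $V_*\to1$ and $g/(\theta+g)\to0$, uniformly over the minimisers.
\end{lemma}

\begin{proof}
For fixed $\theta$ the best $g$ is $(1-\theta^2)H/(V_0+2\theta H)>0$. It gives $V=V_0-G(\theta)$, where
\[
 G=\frac{(1-\theta^2)H^2}{V_0+2\theta H}.
\]
The inequality $\theta+g<1$ is equivalent to $(1-\theta)H<V_0$, which holds because $c_i<1$. Since $H(1)<\infty$, we have $G(1)=0<G(0)$. Moreover $G'(0)=2c_1(V_0c_2-c_1^2)/V_0^2>0$, because $c_2>c_1^2$ by \eqref{eq:spectral}. So the maximisers of $G$ form a compact subset of $(0,1)$. The minimum $V_*$ is positive because $\xi$ is Markov and has a transition density.

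Let $\nu=0$. The equation $G'=0$ rearranges to $\theta+g=gH'(1+\theta H)/H^2$. As $H'\ge c_2$ and $H\le c_1/(1-e^{-T/8})$,
\[
 \frac g{\theta+g}\le\frac{c_1^2}{(1-e^{-T/8})^2c_2}.
\]
Let $\lambda_*$ be the bottom of the support of $\varpi$, and let $\epsilon>0$. By Cauchy--Schwarz,
\[
 c_1\le\bigl(c_2\,\varpi[\lambda_*,\lambda_*+\epsilon]\bigr)^{1/2}+e^{-T(\lambda_*+\epsilon)} .
\]
The last term is $o(\sqrt{c_2})$ as $T\to\infty$. Since $\varpi$ has no atom at $\lambda_*$, letting $\epsilon\to0$ gives $c_1^2/c_2\to0$. Finally, $G\le H^2\to0$.
\end{proof}

To each minimiser we attach three positive numbers,
\begin{equation}\label{eq:constants}
 \rho=\frac{\theta V_*}{\theta+g},\qquad p=\frac{gV_*}{\theta+g},\qquad \chi=-\log(\theta+g).
\end{equation}
Let $\mathcal M$ be the set of the resulting points $(\rho,\ p/2,\ p\chi/2,\ p^2\chi/2)$. It is a compact subset of $(0,\infty)^4$ and depends only on $T$ and $\nu$. We compare it with the rescaled trial parameter
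\[
 \Psi_\alpha(u)=\bigl(\alpha^2\eta^2,\ \alpha^2\log K,\ \alpha^2a,\ \alpha^4r\bigr).
\]

\begin{theorem}[Where the latent estimator goes]\label{thm:main}
Fix $T>0$, $\nu\ge0$ and $\delta>0$. Let the data follow \eqref{eq:family}, and use the exactly integrated filter. There are $\alpha_*,\gamma>0$ and parameters $u^\circ_\alpha\in\U$ such that, for each $\alpha<\alpha_*$, almost surely for all large $n$,
\begin{equation}\label{eq:gap}
 J_n(u)\ge J_n(u^\circ_\alpha)+\gamma n\qquad\text{for every $u\in\U$ with }\dist(\Psi_\alpha(u),\mathcal M)>\delta .
\end{equation}
Hence every latent estimator over $\U$ eventually satisfies $\dist(\Psi_\alpha(\widehat u_n),\mathcal M)\le\delta$. In particular, there are constants $0<c<C$, depending only on $T$ and $\nu$, such that for small $\alpha$, almost surely for all large $n$,
\[
 \frac c{\alpha^2}\le\frac{\widehat r_n}{r_0}\le\frac C{\alpha^2},\qquad
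 e^{c/\alpha^2}\le\frac{\widehat K_n}{K_0}\le e^{C/\alpha^2},\qquad
 \widehat\eta_n^{\,2}\ge c\Var Y_0 .
\]
\end{theorem}

The powers of $\alpha$ have a short explanation. To match a variance of order $\alpha^{-2}$, the filter needs both $s/(2a)$ and $D$ to be of that order. Its mean then relaxes at the rate $a/D$, which must be of order one to match the correlations. So $a$ is of order $\alpha^{-2}$ and $s$ of order $\alpha^{-4}$, against the true orders $\alpha^{-1}$ and $\alpha^{-2}$. The spurious noise has a separate origin. The autocovariance \eqref{eq:spectral} is a mixture of exponentials, and the filter imitates the fast part of the mixture by measurement error.

\begin{corollary}[Error-free data]\label{cor:examples}
Let $\nu=0$, so that $Y_k=\zeta(k)$. Use the exactly integrated filter and a latent estimator over $\U$, and let $\epsilon>0$. Each of the following holds almost surely for all large $n$, once $T$ is chosen as stated and $\alpha$ is then taken small enough.
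\begin{enumerate}[label=(\roman*)]
\item For every $T$, the likelihood-ratio statistic $2(\inf_{\eta=0}J_n-\inf_{\U}J_n)$ exceeds a positive multiple of $n$.
\item For large $T$, $|\widehat\eta_n^{\,2}/\Var Y_0-1|<\epsilon$.
\item For small $T$, the regression estimate of \cite[Theorem~4.2]{CMS} satisfies $|\widehat r_n^{\,\mathrm{reg}}/r_0-1|<\epsilon$, whereas $\widehat r_n/r_0>1/\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $\delta$ in \eqref{eq:gap} smaller than every first coordinate in $\mathcal M$. For (ii), Lemma~\ref{lem:V} gives $\rho\to1$ as $T\to\infty$, and $\alpha^2\Var Y_0\to1$ as $\alpha\to0$.

For (iii), the regression fits the log-increments on $(1,e^{Y_k})$, and estimates $r$ by the intercept plus half the residual variance. Put $X=e^{\zeta(0)}$ and $L=\zeta(1)-\zeta(0)$. Since $\E L=0$ and $\E X=\Var X=\alpha$, the estimate converges to
\[
 -\E[LX]+\tfrac12\bigl(\E L^2-\E[LX]^2/\alpha\bigr).
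\]
H\"older's inequality gives $|\E[LX]|\le\|L\|_4\|X\|_{4/3}=O(\alpha^{-1/4})$, and $\alpha^2\E L^2\to2(1-c_1)$. The ratio of the limit to $r_0$ therefore tends to $2(1-c_1)/T$ as $\alpha\to0$. This tends to $1$ as $T\to0$, because $\varpi$ has mean $\frac12$. The claim about $\widehat r_n$ is part of the theorem.
\end{proof}

\begin{remark}[Vanishing sub-steps]
The conclusions about $\widehat u_n$ hold over any $\Theta$ containing $u^\circ_\alpha$. If $\Theta$ is also compact, they hold for the Euler filter with $N=N_n\to\infty$ fast enough. Indeed, for each record the Euler cost converges to the exact one uniformly on $\Theta$ as $N\to\infty$. One can therefore choose $N_n$ so that the two differ by more than $1$ with probability at most $n^{-2}$.
\end{remark}

\subsection{A lower bound over all parameters}

The difficulty in Theorem~\ref{thm:main} is that $u$ may depend on the data and may leave every compact set. We deal with this by proving a deterministic statement.

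Consider a sequence of records, indexed by $j$, with lengths $n_j\to\infty$ and with $\alpha=\alpha_j\to0$. We usually drop the index $j$. Put $Z_k=\alpha Y_k$, and let $k_*$ be uniform on $\{1,\dots,n\}$. Call the sequence \emph{regular} if $n^{-1}\sum_{k=0}^nZ_k^4$ is bounded and $(Z_{k_*+k})_{k\in\mathbb Z}$ converges to $Z^*$ in finite-dimensional distributions. Values outside the record may be set to zero.

A tilde denotes multiplication by $\alpha$ for $m,M,v$, and by $\alpha^2$ for $P,Q,R,\Sigma,s,D$. Write $\langle\cdot\rangle$ for the average over $k=1,\dots,n$, and set
\[
 \lambda_k=\log\wt\Sigma_k+\wt v_k^{\,2}/\wt\Sigma_k=2\ell_k-\log(2\pi/\alpha^2),\qquad
 \Lambda_j(u)=\langle\lambda_k\rangle,\qquad\Lambda_*=1+\log V_* .
\]

\begin{proposition}\label{prop:limit}
For every regular sequence of records and every sequence $u_j\in\U$:
\begin{enumerate}[label=(\roman*)]
\item $\liminf\Lambda_j(u_j)\ge\Lambda_*$;
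\item if $\Lambda_j(u_j)\to\Lambda_*$, then $\dist(\Psi_{\alpha_j}(u_j),\mathcal M)\to0$;
\item $\Lambda_j(u^\circ_{\alpha_j})\to\Lambda_*$, for parameters $u^\circ_\alpha$ that depend only on $\alpha,T,\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i) and (ii) we may assume that $\Lambda_j(u_j)$ is bounded above, and pass to subsequences freely. Let $f_j(z)=\alpha F(z/\alpha)$, which is non-decreasing and $1$-Lipschitz. Whenever $\wt R$ is bounded, \eqref{eq:forget} gives
\begin{equation}\label{eq:mean}
 \wt m_{k+1}=f_j(\wt M_k)+o(1)\qquad\text{uniformly in }k .
\end{equation}

\emph{Step 1: bounds on the predictive variance.}
Let $B=R+s/(1+r)$, so that $\Sigma_k\ge B/8$ for $k\ge1$ by \eqref{eq:Pbounds}. Define
\[
 S=\begin{cases}B,&B\le\alpha,\\
 \min\bigl\{1,\ \wt R+\min(\wt s,\wt D_+)+\sqrt\alpha\bigr\},&B>\alpha .\end{cases}
\]
We claim that, for small $\alpha$ and all $k\ge1$, with an absolute constant $C$,
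\begin{align}
 \lambda_k&\ge\frac{\wt v_k^{\,2}}{2\wt\Sigma_k}-C\log\frac{2+|Z_k|}S,\label{eq:lower}\\
 \wt\Sigma_k&\le8S\bigl(1+|\wt m_k|+|\wt M_{k-1}|\bigr)\qquad\text{if }S<1.\label{eq:upper}
\end{align}

If $|\wt v_k|\ge1$, then $\log\wt\Sigma_k+\wt v_k^{\,2}/(2\wt\Sigma_k)\ge1-\log2>0$, which gives \eqref{eq:lower}. If $|\wt v_k|<1$, it suffices to bound $\wt\Sigma_k$ below by a fixed power of $S/(2+|Z_k|)$. For $B\le\alpha$ we have $\wt\Sigma_k\ge\alpha^2B/8\ge S^3/8$. For $B>\alpha$ we have $\wt\Sigma_k\ge\max(\wt R,\alpha^3/8)$. This is enough if the largest of the three summands in $S$ is $\wt R$ or $\sqrt\alpha$. Otherwise $\min(\wt s,\wt D)\ge S/3$ and $D\ge\alpha^{-3/2}\ge D_*$. If $m_k\le D/2$, Lemma~\ref{lem:large} then gives $\wt\Sigma_k\ge S/6$. If $m_k>D/2$, then $2(1+|Z_k|)\ge\alpha^{-1/2}$, and the bound $\alpha^3/8$ is again enough.

For \eqref{eq:upper} with $B>\alpha$, the first two upper bounds in \eqref{eq:Pbounds} give $\wt\Sigma_k\le2\wt R+2\min(\wt s,\wt D_+)+2\alpha|\wt m_k|$. If $B\le\alpha$, then $s\le1+r$, so $1+r\le2(1+a)$ and $\min(s,s/a)\le4B$. The first and third upper bounds then give $\Sigma_k\le8B(1+|m_k-M_{k-1}|)$. This proves the claim.

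\emph{Step 2: $S$ is bounded away from zero.}
Suppose that $S\to0$. Both $|\wt m_k|$ and $|\wt M_k|$ are at most $|Z_k|+|\wt v_k|$, and $v_0=0$. By Cauchy--Schwarz, \eqref{eq:lower} and \eqref{eq:upper},
\[
 \langle|\wt v_k|\rangle^2\le\langle\wt v_k^{\,2}/\wt\Sigma_k\rangle\langle\wt\Sigma_k\rangle
 \le CS\log(2/S)\bigl(1+\langle|\wt v_k|\rangle\bigr).
\]
Hence $\langle|\wt v_k|\rangle\to0$. Since $\wt R\le1$, \eqref{eq:mean} gives $Z_{k_*+1}-f_j(Z_{k_*})\to0$ in probability. So $f_j(0)$ is bounded, a subsequence of $f_j$ converges locally uniformly to some $f$, and $Z^*_1=f(Z^*_0)$ almost surely. This is impossible, because $\xi$ has a transition density.

\emph{Step 3: the limiting filter.}
By Step 2 and \eqref{eq:lower}, $\langle(\lambda_k)_+\rangle$ is bounded. Since $\lambda_k\ge\log\wt\Sigma_k$ and $\lambda_k\ge1+\log\wt v_k^{\,2}$, the variables $\wt m_{k_*}$ and $\wt P_{k_*}$ are tight and $\wt R$ is bounded. By \eqref{eq:mean}, $f_j(0)$ is bounded too. Along a subsequence, $f_j\to f$ locally uniformly,
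\[
 \wt R\to\rho<\infty,\qquad \wt s\to q\in[0,\infty],\qquad 2\wt D_+\to d\in[0,\infty],
\]
and $(Z_{k_*+k},\wt m_{k_*+k},\wt P_{k_*+k})_{k\in\mathbb Z}$ converges in law to a process $(Z^*_k,\mu_k,p_k)_{k\in\mathbb Z}$. This process is stationary, because $k_*$ is uniform and $n\to\infty$. By Skorokhod's representation we may treat the convergence as almost sure. Then
\begin{equation}\label{eq:riccati}
 p_{k+1}=\min\Bigl(\frac{p_k\rho}{p_k+\rho}+q,\ d\Bigr),
\end{equation}
where the fraction is read as $0$ if $\rho=0$. For $d=0$ this follows from \eqref{eq:Pbounds}. For $d>0$ it follows from Lemma~\ref{lem:large}(i), because the means are $O(1/\alpha)=o(D)$.

An orbit of a non-decreasing map is monotone, and a stationary sequence with monotone paths is constant. So $p_k$ is a fixed point $p$ of \eqref{eq:riccati}. The fixed point is unique, since $p-p\rho/(p+\rho)$ is strictly increasing in $p$. Hence $p$ is not random. Step 2 gives $\rho+\min(q,d)>0$, so $\Sigma:=p+\rho>0$. With $\K=p/\Sigma$, equation \eqref{eq:mean} becomes
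\begin{equation}\label{eq:mu}
 \mu_{k+1}=f\bigl(\mu_k+\K(Z^*_k-\mu_k)\bigr).
\end{equation}

If $p=0$, the same monotonicity argument shows that $\mu_k=\mu_0$ for all $k$. By stationarity, $\E(Z_0^*-\mu_0)^2$ is then at least the expected sample variance of $Z_1^*,\dots,Z^*_l$, for every $l$. Letting $l\to\infty$ gives $\E(Z^*_0-\mu_0)^2\ge V_0>V_*$.

If $p>0$, then $d>0$. Along a subsequence $e^{-a/D}\to\varphi\in[0,1]$, and by Lemma~\ref{lem:large}(ii) the function $f$ is affine with slope $\varphi$. Put $\theta=\varphi(1-\K)<1$ and $g=\varphi\K$. Iterating \eqref{eq:mu} and using stationarity,
\[
 \mu_0=\text{const}+g\sum_{i\ge1}\theta^{i-1}Z^*_{-i},\qquad\text{so}\qquad\E(Z^*_0-\mu_0)^2\ge V(\theta,g)\ge V_* .
\]

\emph{Step 4: proof of (i) and (ii).}
By \eqref{eq:lower}, the negative parts of $\lambda_{k_*}$ are uniformly integrable. Fatou's lemma gives
\[
 \liminf\Lambda_j(u_j)\ge\log\Sigma+\frac{\E(Z^*_0-\mu_0)^2}\Sigma\ge1+\log\E(Z^*_0-\mu_0)^2\ge\Lambda_* .
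\]
This is (i). Equality throughout requires that $p>0$, that $\Sigma=V_*$, and that $(\theta,g)$ minimises $V$. Then $\rho$ and $p$ are the numbers in \eqref{eq:constants}, and $a/D\to\chi$, which lies in $(0,\infty)$ by Lemma~\ref{lem:V}. Lemma~\ref{lem:large}(ii) now gives $s\sim4\chi D^2$. Hence $q=\infty$, and \eqref{eq:riccati} gives $d=p$. Therefore
\[
 \alpha^2D\to p/2,\qquad\alpha^2a\to p\chi/2,\qquad\alpha^4r\to p^2\chi/2 .
\]
Since $\log K=D-\log(1+1/r)$, this proves (ii).

\emph{Step 5: proof of (iii).}
Fix a minimiser of $V$ and its constants \eqref{eq:constants}. Define $u_\alpha^\circ$ by
\[
 R=\frac\rho{\alpha^2},\qquad a=\frac{p\chi}{2\alpha^2},\qquad s=\frac{p^2\chi}{\alpha^4},\qquad
 b=a\exp\Bigl(\frac1\alpha-\frac p{2\alpha^2}\Bigr).
\]
Then $m_\infty=-1/\alpha$, $P_\infty=p/\alpha^2$ and $2\wt D\to p$. Applying \eqref{eq:forget} at the equilibrium gives $F(m_\infty)=m_\infty+O(\log(1/\alpha))$.

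We first bound the moments of $\wt m_k$. For $M\ge m_\infty$ and $Q=0$, comparison with the equilibrium gives $P(t)\le P_\infty$. Since $F$ is $1$-Lipschitz, we also have $\int_0^1y=a+M-F(M)\ge a-O(\log(1/\alpha))$. Inequality \eqref{eq:contraction} of the appendix then gives $F'(M)\le e^{-\chi}+o(1)$, uniformly in $M\ge m_\infty$. This provides a contraction when $m_k\ge m_\infty$, because $F(M_k)$ lies between $F(m_k)$ and $F(Y_k)$. When $m_k<m_\infty$ and $k\ge1$, Lemma~\ref{lem:large} gives $P_k\ge D/2$. The gain $\K_k$ is then bounded below, and the update provides the contraction. In both cases, for small $\alpha$ and some $c>0$,
\[
 |\wt m_{k+1}+1|\le(1-c)|\wt m_k+1|+|Z_k+1|+1 .
\]
This holds for $k=0$ as well, since $m_0=M_0=Y_0$. Hence $\langle\wt m_k^4\rangle$ is bounded. As $\rho\le\wt\Sigma_k\le C+2\alpha|\wt m_k|$, the variables $\lambda_{k_*}$ are uniformly integrable.

Step 3 now applies with $q=\infty$, $d=p$ and $f(z)=-1+e^{-\chi}(z+1)$. The limiting predictor has the chosen coefficients $(\theta,g)$ and the correct mean $-1$, and $\Sigma=V_*$. So $\Lambda_j(u^\circ_{\alpha_j})\to\log V_*+1$.
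\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that no pair $(\alpha_*,\gamma)$ works. Then for each $j$ there is $\alpha_j<1/j$ such that, with positive probability, \eqref{eq:gap} with $\gamma=1/j$ fails for infinitely many $n$. Choose an outcome in this event for which the empirical finite-dimensional laws and moments of the data converge, as the ergodic theorem allows. Choose a very large $n_j$ at which \eqref{eq:gap} fails, and a parameter $u_j$ that violates it.

Since $\alpha Y\to Z^*$ with all moments, the resulting sequence of records is regular if the $n_j$ are large enough. The first term of the cost is negligible: $\ell_0(u^\circ_\alpha)-\ell_0(u)\le\frac12\log(1+\rho/(\alpha^2P_0))$ for all $u$, and this is at most $n_j/j$ for large $n_j$. Hence $\Lambda_j(u_j)\le\Lambda_j(u^\circ_{\alpha_j})+4/j$. Proposition~\ref{prop:limit} gives $\dist(\Psi_{\alpha_j}(u_j),\mathcal M)\to0$, a contradiction.

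The remaining assertions follow by taking $\delta$ smaller than half of every coordinate of every point of $\mathcal M$.
\end{proof}

The same argument with Proposition~\ref{prop:limit}(i) shows that $J_n$ is bounded below on $\U$ for small $\alpha$ and large $n$. Approximate minimisers, and hence latent estimators over $\U$, therefore exist in this setting.

\section{Discussion}
\label{sec:discussion}

The gradient computation of \cite{CMS} is unaffected by these results, which concern the function being differentiated. Nor does the failure come from a lack of information. With error-free data all the dynamical parameters are identifiable \cite[Theorem~3.4]{CMS}, and in Corollary~\ref{cor:examples}(iii) a linear regression recovers the growth rate almost exactly.

The results are also compatible with the good simulations reported there. The explosions of Theorem~\ref{thm:euler} may be far too rare to occur in a record of realistic length. The single-taxon simulations have $\alpha\approx3.9$, where the closure variance $1/\alpha\approx0.25$ is close to the true value $\psi'(\alpha)\approx0.29$. At $\alpha=\frac12$ the two values are already $2$ and $\pi^2/2\approx4.9$.

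Theorem~\ref{thm:main} is an iterated limit, and we give no numerical value for $\alpha_*$. It does not show that any particular empirical finding of \cite{CMS} is wrong. It does show that a significant likelihood ratio from this filter is not in itself evidence of measurement noise, even when the logistic model is exactly right. For a strongly fluctuating taxon, the statistic should be compared with its distribution on data simulated from the diffusion.

Two questions remain. We have studied global minimisers, whereas a quasi-Newton search may stop at a local one. We have also treated one taxon, which suffices to refute consistency but does not tell us whether the closure can create interactions between independent species.

\section{Conclusions}
\label{sec:conclusions}

Each of the two approximations in the Gaussian moment filter prevents a general consistency theorem for the logistic model. A fixed Euler sub-step can make real measurement noise disappear from the estimate. The Gaussian closure can create noise that is absent, and can inflate the growth rate by an arbitrary factor. In our example, longer records, finer integration and better optimisation all leave that error in place. A guarantee of accuracy must therefore exclude strongly fluctuating taxa of this kind, or use a different estimator.

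\appendix
\section{The moment equations at large carrying capacity}
\label{app}

We prove Lemma~\ref{lem:large}. Throughout, $D\ge4$ and $I=\int_0^1y\,\mathrm dt$.

\subsection*{Intervals with little self-limitation.}
If $y(1+P)\le(r+1)/D$ on an interval $E\subset[0,1]$, then
\begin{equation}\label{eq:free}
 \int_Ey\,\mathrm dt\le4/D .
\end{equation}
For $r\le1$ this holds, for any measurable $E$, because $y\le2/D$. For $r\ge1$, \eqref{eq:identities} gives $\dot y\ge ry/2$ on $E$, so $\int_Ey\le(2/r)\sup_Ey\le4/D$.

\subsection*{The variance.}
If $y(1+P)<(r+1)/D$ on all of $[0,1]$, then $P(1)\ge e^{-8/D}(Q+s)$ by \eqref{eq:free}. Otherwise let $t_1$ be the last time in $[0,1]$ at which $y(1+P)\ge(r+1)/D$. By \eqref{eq:free}, $P(1)\ge e^{-8/D}P(t_1)$ and $m(t_1)\le m(1)+1$. Taking logarithms at $t_1$,
\[
 \tfrac12P(t_1)+\log\bigl(1+P(t_1)\bigr)\ge D-\log D-m(1)-1 .
\]
As $D\to\infty$, this gives $P(t_1)\ge(1-o(1))D$ uniformly when $m(1)\le D/2$. It gives $P(t_1)\ge(2-o(1))D$ when $m(1)=o(D)$. Together with \eqref{eq:Pbounds}, these bounds prove the first assertion of the lemma and part (i).

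\subsection*{An identity for the slope.}
From now on $Q=0$. Solve \eqref{eq:variation} from $(x,w)=(1,0)$, and put $\omega=1+w/x$. Then
\[
 \dot x=-y\omega x,\qquad\dot\omega=y\bigl(2-(3+P)\omega+\omega^2\bigr),\qquad\omega(0)=1 .
\]
So $\omega$ stays in $[0,1]$ and $x$ stays positive. Integrating both equations,
\begin{equation}\label{eq:slope}
 -\log F'(M)=\int_0^1\omega y\,\mathrm dt,\qquad
 \int_0^1(3+P-\omega)\,\omega y\,\mathrm dt=2I+1-\omega(1).
\end{equation}
In particular, for every $M$,
\begin{equation}\label{eq:contraction}
 F'(M)\le\exp\Bigl(-\frac{2I}{3+\max_{[0,1]}P}\Bigr).
\end{equation}

\subsection*{The mean makes no large excursion.}
We claim that $\min(M,F(M))\le m(t)\le\max(M+2,F(M))$ on $[0,1]$. Since $\dot P(0)=s>0$, invariance of the cones leaves two possibilities. Either $m$ is monotone, and the claim is clear, or both $m$ and $P$ increase up to a time $t_2$ with $y(t_2)=a$, after which $m$ is non-increasing. In the second case $y\le a$ on $[0,t_2]$ and $\dot P(t_2)\ge0$, so
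\[
 (1-e^{-2at})P_\infty\le P(t)\le P_\infty\qquad(t\le t_2).
\]
By \eqref{eq:identities}, $m-\frac12\log P$ is non-increasing on $(0,t_2]$. The mean therefore rises by at most $1$ before time $1/a$, and by at most $-\frac12\log(1-e^{-2})<1$ afterwards. This proves the claim.

\subsection*{Proof of part (ii).}
By the claim, $m(t)=o(D)$ uniformly on $[0,1]$. Since $y(0)=(r+1)e^{M-D}\le r+1$ and $\dot y\le y(r-y)$, we have $y\le r+1$ throughout. Hence $P\le2(D-m)\le3D$.

Let $E=\{t\in[0,1]:y<(r+1)D^{-3}\}$. On $E$ we have $y(1+P)\le(r+1)/D$. If $r\ge1$, then $y$ is strictly increasing on $E$, so $E$ is an initial interval. In all cases \eqref{eq:free} gives $\int_Ey\le4/D$. Off $E$,
\[
 P=2(D-m)+O(\log D)=(2+o(1))D .
\]
The second identity in \eqref{eq:slope} now reads $(2+o(1))D\int_0^1\omega y=2I+O(1)$. Since $I=a+M-F(M)=a+o(D)$, we obtain
\[
 -\log F'(M)=(1+o(1))\,a/D+o(1).
\]
This gives $F'(M)=e^{-a/D}+o(1)$, whether or not $a/D$ is bounded. Finally, integrating the equation for $P$,
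\[
 s=P(1)+2\int_0^1yP\,\mathrm dt=O(D)+(4+o(1))DI .
\]
If $a/D$ is bounded away from zero, then $I\sim a\to\infty$, and so $s\sim4aD$. \qed

\end{document}
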